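# Efficient Algorithms for Learning Gated Networks and Low-Degree Polynomials of a ReLU Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a wide layer of ReLU or threshold units, followed by an arbitrary polynomial of constant degree, can be learned in polynomial time from noisy Gaussian examples. The class includes gated linear units, ReLU-routed mixtures of experts, and ensembles of oblique decision trees of constant depth. The polynomial and the biases are restricted only in magnitude. The weight vectors must satisfy a non-degeneracy condition, which holds when they are linearly independent, and holds for any polynomial number of units after a small random perturbation. Earlier polynomial time algorithms for wide layers need the output to be linear, or nearly linear, in the hidden units. Our algorithm also recovers the hidden units, and its prediction guarantee extends to GeGLU and bounded SwiGLU layers. The main step shows that, whatever the biases, a bounded window of consecutive Hermite coefficients detects every significant product of units.

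## 1 Introduction

Provable algorithms for wide neural networks have mostly been about sums. The label is a linear combination of hidden units, and each unit contributes one rank-one term to a moment tensor. Many models in current use multiply their hidden units instead. They share the form

$$f(x)=\sum_{S\subseteq[m],\ |S|\le r}p_S(x)\prod_{i\in S}\gamma_i(x).\tag{1}$$

Each $p_S$ is a polynomial of degree at most $D$ on $\mathbb R^d$. Each *gate* $\gamma_i$ is the indicator of a halfspace $w_i^\top x+b_i>0$, or a softened version of it. With $\sigma(t)=\max(t,0)$, examples include:

- Gated linear units $\sum_i(v_i^\top x+c_i)\,\sigma(w_i^\top x+b_i)$, known as ReGLU, and their GeGLU and SwiGLU variants [Sha20]. Here $r=1$ and $D=2$.
- Mixtures of experts with ReLU routing [WZC25] and ReGLU experts. Here $r=2$ and $D=3$.
- Sums of oblique decision trees of depth $r$, with $m$ splits in total.
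- Networks $R(x,\sigma(W^\top x+b))$, where $R$ is any polynomial of degree $k$. Here $r=D=k$. The case $k=2$ covers two hidden layers, the second of which is quadratic and arbitrarily wide.

We receive noisy values of $f$ at Gaussian points. The goal is to approximate $f$ in mean square, in time polynomial in $m$, $d$ and the inverse error.

For sums of ReLUs with non-degenerate weights, tensor methods achieve this goal [GLM18, BJW19, ATV21]. Goel and Panigrahy [GP19] considered a polynomial on top of the hidden layer. They recover that layer when its thresholds are so high that products of units are negligible next to the linear terms. To our knowledge, the following question has been open even for one ReGLU layer with linearly independent gates.

*Can a wide, non-degenerate hidden layer be learned in polynomial time when its units are multiplied together?*

We prove that it can, for all constants $r$ and $D$. The polynomials $p_S$ need not be generic or positive, and linear terms need not be present. The number of gates may be any polynomial in $d$ in the smoothed setting.

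**Conceptual and technical challenges with products of gates.** Our starting point is the treatment of biases by Awasthi, Tang and Vijayaraghavan [ATV21]. A ReLU with bias $b$ enters the $k$th Hermite coefficient with the factor $He_{k-2}(b)e^{-b^2/2}$. It can be invisible at any one order. They observe that it cannot be invisible at two consecutive orders, unless $|b|$ is so large that the unit is essentially linear. They therefore read several orders together and finish with a regression. Three difficulties arise in carrying this over to (1).

First, a product can be invisible although each of its biases is small. What matters is the distance from the origin to the intersection of its hyperplanes. We rewrite each product using the orthant that points away from the origin. One Gaussian factor then controls both the size of the term and its visibility in a window of Hermite coefficients.

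Second, the Hermite tensors have no useful decomposition into rank-one terms. A gated linear unit contributes the symmetrization of $v\otimes w^{\otimes(k-1)}$, whose decompositions are not unique. Products of two gates contribute tensors on up to $\binom m2$ planes, and these planes intersect. We therefore look for a differential operator that turns $f$ into a function of a single subspace $\operatorname{span}\{w_i:i\in S\}$. It is found by an eigenvalue computation, after guessing a constant number of real parameters.

Third, the sizes of the terms have no gap, so nothing separates signal from noise globally. We show that a gap is needed only along a chain of nested terms, and such chains have bounded length.

Sections 2 and 3 discuss earlier work and state the results. Section 4 works with exact Hermite coefficients, Section 5 treats finite samples, and Section 6 treats smoothed weights.

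### 1.1 Model Setup and Preliminaries

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Gate $i$ has a unit vector $w_i$, a bias $b_i$ and a softness $\rho_i\ge0$, and

$$\gamma_i(x)=\Phi\big((w_i^\top x+b_i)/\rho_i\big).$$

For $\rho_i=0$ this means $\mathbf 1\{w_i^\top x+b_i>0\}$, and the gate is *hard*. ReLU and GELU units are both affine functions multiplied by such gates.

For $r,D\ge1$ we call (1) an *$(r,D)$-gated network*. It is *$B$-bounded*, with $B\ge1$, if $|b_i|,\rho_i,\|p_S\|\le B$. Here $\|p\|^2=\sum_k\|A_k\|_F^2$ for $p(x)=\sum_k\langle A_k,x^{\otimes k}\rangle$ with symmetric $A_k$. A *form* is a homogeneous polynomial.

Examples $(x,y)$ are independent, with $x\sim\mathcal N(0,I_d)$, $\mathbb E[y\mid x]=f(x)$ and $\operatorname{Var}(y\mid x)\le B^2$. All $L^q$ norms are Gaussian unless stated otherwise. We may assume $d>r$, by adding dummy coordinates. Running times count real arithmetic, including spectral decompositions and evaluations of the gates.

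The letters $S,T$ denote subsets of $[m]$ of size at most $r$. The matrix $W$ has columns $w_i$. Its submatrix indexed by $S$ is $W_S$, with column span $V_S$.

**Definition 1.1.** For $\ell\ge1$ and $\kappa\in(0,1]$, the matrix $W$ is *$(r,\ell,\kappa)$-non-degenerate* if for each $i$ there is a form $P_i$ of degree $\ell$ with

$$\|P_i\|\le1/\kappa,\qquad P_i(w_i)=1,\qquad P_i=0\text{ on }V_T\text{ whenever }i\notin T.$$

If the $m$th singular value of $W$ is at least $\kappa$, the dual basis gives this with $\ell=1$ for every $r$. For $r=1$ it follows from the assumption of [ATV21], that the matrix with columns $w_i^{\otimes\ell}$ has $m$th singular value at least $\kappa$. The learner knows $m,r,D,B,\ell,\kappa$, but not the $P_i$.

Since $P_i$ is $(\ell/\kappa)$-Lipschitz on the unit ball,

$$\operatorname{dist}(w_i,V_T)\ge\kappa/\ell\qquad(i\notin T).\tag{2}$$

Hence each $W_S$ has least singular value at least $\kappa/(\ell\sqrt r)$.

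**Polynomial factors.** Let $\delta\in(0,1)$ be the failure probability and $Z=2mdB/(\kappa\delta)$. The letter $C$ denotes a quantity bounded by a fixed polynomial in $r,D,\ell$, which may change between occurrences. We write $a\lesssim b$ for $a\le Z^Cb$. All degrees and orders below are at most $C$.

For polynomials of such degree, $\|p\|$, the largest coefficient, and the $L^2$, $L^4$ and $L^8$ norms agree up to $Z^C$. They change by at most this factor under an affine substitution whose coefficients, and those of its inverse, are $\lesssim1$. We also use two classical inequalities.

**Fact 1.2** (Gelfond; see [BG06, §1.6]). Polynomials $p,q$ of degree at most $n$ in $r$ variables satisfy $\|pq\|\ge e^{-O(rn)}\|p\|\|q\|$.

**Fact 1.3** ([CW01]). If $p\ne0$ has degree at most $n$ and $\pi$ is a log-concave probability density, then $\Pr_\pi[\,|p|\le t\|p\|_{L^2(\pi)}]=O(nt^{1/n})$.

**Hermite coefficients.** For a function or tempered distribution $g$, let $\bar g$ be its convolution with $\mathcal N(0,I_d)$. Its $k$th Hermite coefficient is $\hat g_k=\nabla^k\bar g(0)$. For functions this equals $\mathbb E[g(x)He_k(x)]$. Put

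$$\|g\|_K=\Big(\sum_{k\le K}\|\hat g_k\|_F^2\Big)^{1/2}.$$

Derivatives are taken in the sense of distributions. If $Q$ is a form of degree $n$, the $k$th Hermite coefficient of $Q(\partial)g$ is the contraction of $\hat g_{k+n}$ with $Q$. It can therefore be computed from the coefficients of $g$, and

$$\|Q(\partial)g\|_K\le\|Q\|\,\|g\|_{K+n}.\tag{3}$$

## 2 Related Work

Tensor methods learn sums of ridge functions under non-degeneracy assumptions [JSA15, GLM18, BJW19], and [ATV21] handles ReLUs with arbitrary biases. Without non-degeneracy, bias-free sums of $m$ ReLUs can be learned in time $(dm/\epsilon)^{O(m)}$ [DK24], and correlational statistical query algorithms need an exponent growing with $m$ [DKKZ20]. Fully polynomial algorithms were recently found for positive, bias-free sums [DDWZ26, Zhe26]. All of these results concern an output that is linear in the hidden units.

The closest work with a nonlinear top is [GP19], discussed above. It allows polynomials of high degree, but needs high thresholds and significant linear terms. Makkuva et al. [MVKO19] learn softmax mixtures of experts whose gating vectors are orthogonal to the expert vectors. Belrose and Rigg [BR25] compute polynomial approximations to a given gated layer, but do not consider learning it.

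General methods apply to (1) at superpolynomial cost. Low-degree regression [KOS08] uses a degree that grows with $1/\epsilon$, polynomially for hard gates and polylogarithmically for gates of constant softness. Methods that search the relevant subspace, such as [CKM21] for ReLU networks and [TV26] for functions of halfspaces, take time exponential in the number of units.

We borrow several ideas besides those of [ATV21]. Studying a tensor through its derivatives is classical apolarity [IK99], and robust algorithms of this kind appear in [CGKMS24]. Our eigenvalue step is a variant of Jennrich's algorithm [Har70] with several parameters. Regression over a cover of the possible directions follows [DK20]. The finite-difference test in Appendix A is in the spirit of model extraction attacks [CJM20].

## 3 Main Results

We consider two goals: low prediction error, and recovery of the gates. The first is achievable for any mixture of hard and soft gates.

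**Theorem 3.1** (Prediction). *Let $f$ be a $B$-bounded $(r,D)$-gated network with $(r,\ell,\kappa)$-non-degenerate weights, and let $\epsilon,\delta\in(0,1)$. There is an algorithm with sample complexity and running time*

$$\Big(\frac{2mdB}{\kappa\epsilon\delta}\Big)^{\operatorname{poly}(r,D,\ell)}$$

*that, with probability at least $1-\delta$, outputs an $(r,D)$-gated network $\tilde f$ with $\|\tilde f-f\|_{L^2}\le\epsilon$.*

This hypothesis may have more gates than $f$. For hard gates, and hence for all the ReLU and tree models above, the algorithm can be made proper.

**Theorem 3.2** (Recovery of the gates). *Suppose also that all gates are hard. With a bound of the same form, we can require $\tilde f$ to have $m'\le m$ hard gates $(\tilde w_j,\tilde b_j)$, such that for an injection $\iota:[m']\to[m]$ and signs $\xi_j$,*

$$\|(\tilde w_j,\tilde b_j)-\xi_j(w_{\iota(j)},b_{\iota(j)})\|\le\epsilon\quad\text{for all }j.$$

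*Moreover, $f$ is within $\epsilon$ in $L^2$ of a gated network that uses only the true gates in the range of $\iota$.*

Thus every gate that $f$ needs at accuracy $\epsilon$ is recovered. The signs cannot be identified, since replacing $\gamma_i$ by $1-\gamma_i$ only changes the $p_S$. The exponent must grow with $r$, since for orthonormal weights the class has at least $\binom mr$ independent coefficients.

Non-degeneracy holds for typical weights far beyond $m=d$.

**Corollary 3.3** (Smoothed analysis). *Fix $r,D,\ell$, and suppose $m^r\binom{\ell+r-1}{\ell}\le\binom{d+\ell-1}{\ell}$. Perturb arbitrary weight vectors of norm at most one by independent $\mathcal N(0,\lambda^2I/d)$ noise, where $\lambda\in(0,1]$. Then Theorems 3.1 and 3.2 hold with no non-degeneracy assumption, in time $\operatorname{poly}(m,d,B,1/\lambda,1/\epsilon,1/\delta)$.*

For $m\le d^c$ and large $d$, one can take $\ell=\lceil cr\rceil+1$.

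SwiGLU uses the logistic function in place of $\Phi$. We handle it for parameters in a bounded range.

**Theorem 3.4** (Logistic gates). *Fix $r,D,\ell$ and $\Lambda\ge1$, and replace $\Phi$ by $1/(1+e^{-t})$. Suppose that $|b_i|\le\Lambda$, that $\rho_i\in[1/\Lambda,\Lambda]$, and that each $W_S$ has least singular value at least $1/\Lambda$. Then Theorem 3.1 holds with an exponent depending only on $r,D,\ell,\Lambda$.*

For a SwiGLU layer $r=1$, so the condition on $W_S$ is automatic.

## 4 Non-robust Algorithm and Analysis

Set $L=r(D+1)$, $K=(3\ell+6)L$ and $K^*=(4\ell+8)L$. In this section the coefficients $\hat f_k$ for $k\le K^*$ are known exactly. We prove the lemmas in quantitative form so that Section 5 can reuse them.

Let $E$ be the span of $r+1$ independent standard Gaussian vectors. A *probe* is a tuple $(e_0,\dots,e_s,j)$ with $1\le s\le r$, $0\le j\le D$ and unit vectors $e_i\in E$. For a form $Q$ of degree $s\ell(D+1)$, put

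$$h_Q=\partial_{e_0}^{\,j}\ \partial_{e_1}^{D+1}\cdots\partial_{e_s}^{D+1}\ Q(\partial)f.$$

Write $[g]=(\hat g_0,\dots,\hat g_K)$, and define linear maps

$$\mathcal AQ=[h_Q],\qquad\mathcal BQ=[\partial_{e_0}h_Q],\qquad\mathcal C_Q\,e=[\partial_eh_Q]\quad(e\in\mathbb R^d).$$

All three are contractions of the known tensors.

> **Algorithm 1** (one probe, exact coefficients).
> 1. Find $Q$ with $\mathcal BQ=0$ and $\mathcal AQ\ne0$.
> 2. Output the span of the top $s$ right singular vectors of $\mathcal C_Q$.

**Theorem 4.1.** *With probability at least $1-\delta$ over $E$, the following holds. For each nonempty $S$ that is maximal among the sets with $p_S\ne0$, there is a probe on which Algorithm 1 outputs $V_S$.*

A probe has at most $(r+1)^2$ real parameters, so in Section 5 we can try all probes on a grid.

**Orienting the products.** Fix $S$, and let $\Sigma^0=W_S^\top W_S+\operatorname{diag}(\rho_i^2)_{i\in S}$. Choose signs $\xi_i=\xi_{S,i}$ with $\xi_i\,((\Sigma^0)^{-1}b_S)_i\le0$. Define

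$$\beta=(\xi_ib_i)_{i\in S},\qquad\Sigma=(\xi_i\xi_k\Sigma^0_{ik})_{i,k\in S},\qquad\omega_S=e^{-\beta^\top\Sigma^{-1}\beta/2}.$$

All entries of $\Sigma^{-1}\beta$ are nonpositive. So the density $\phi_\Sigma$ of $\mathcal N(0,\Sigma)$ satisfies

$$\phi_\Sigma(t-\beta)\le\omega_S\,\phi_\Sigma(t)\qquad\text{for }t\in[0,\infty)^S.\tag{4}$$

We use coordinates $(z,u)$, where $z_i=\xi_i(w_i^\top x+b_i)$ and $u$ is the projection of $x$ onto $V_S^\perp$. By (2), this change of coordinates and its inverse have coefficients $\lesssim1$, as do $\Sigma$ and $\Sigma^{-1}$. Let

$$\chi_S=\prod_{i\in S}\Phi(z_i/\rho_i),\qquad\Psi_S=\prod_{i\in S}\psi_i(z_i),\qquad\psi_i(t)=\frac1{D!}\,\mathbb E_{t'\sim\mathcal N(0,1)}\,\sigma(t+\rho_it')^D.$$

Each factor of $\chi_S$ is $\gamma_i$ or $1-\gamma_i$, almost everywhere.

An *$S$-term of order $n$* is a distribution

$$g=G(\partial_z,u)\,\Psi_S(z),$$

whose *symbol* $G(\zeta,u)$ is a polynomial of degree at most $n$ in $\zeta$ and at most $D$ in $u$. Its *weight* is $|g|=\omega_S\|G\|$. For $S=\emptyset$ we take $\chi_S=\Psi_S=\omega_S=1$, so these terms are polynomials.

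**Lemma 4.2.** *We can write $f=\sum_Sf_S$ with $f_S=q_S\chi_S$, where $\deg q_S\le D$ and $\|q_S\|\lesssim1$. Each $f_S$ is an $S$-term of order $2L$, and its symbol $G_S$ satisfies $\|q_S\|\lesssim\|G_S\|\lesssim\|q_S\|$. Also $\|f_S\|_{L^2}\lesssim|f_S|^{1/4}$.*

*Proof.* The function $\chi_S$ is $\pm\prod_{i\in S}\gamma_i$ plus signed products over proper subsets. Inverting this triangular system, which has $r+1$ levels, gives the $q_S$.

We have $\psi_i^{(D)}(t)=\Phi(t/\rho_i)$, and for $k\ge1$,

$$t\,\psi_i^{(k)}=(D+1-k)\,\psi_i^{(k-1)}-\rho_i^2\,\psi_i^{(k+1)}.$$

For $\rho_i=0$ this is Euler's identity for the homogeneous distribution $\psi_i^{(k-1)}$. Convolution with $\mathcal N(0,\rho_i^2)$ adds the last term. Hence for $a\le D$, the function $t^a\psi_i^{(D)}$ equals $a!\,\psi_i^{(D-a)}$ plus higher derivatives, of order at most $D+a$ and with coefficients $\lesssim1$. Expand $q_S$ in monomials of $(z,u)$ and apply this in each $z_i$. This gives $G_S$, and triangularity gives both norm bounds.

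Finally, (4) gives $\mathbb E\chi_S\le\omega_S$. So $\|f_S\|_{L^2}\le\|q_S\|_{L^4}\,\omega_S^{1/4}\lesssim|f_S|^{1/4}$, using $\|G_S\|\lesssim1$. ∎

The next lemma plays the role of the separation of roots in [ATV21]. It uses a longer window, and it applies to all symbols and all products.

**Lemma 4.3** (A window detects each term). *Let $g$ be an $S$-term of order $n$. Then $\|g\|_k\lesssim|g|$ for all $k\le C$, and $|g|\lesssim\|g\|_{n+2L}$.*

*Proof.* The coordinates $z$ and $u$ are independent under the Gaussian. Therefore

$$\bar g=\bar G(\partial_z,u)\,\bar\Psi(z),\qquad\bar\Psi(z)=\int_{t\ge0}\prod_{i\in S}\frac{t_i^D}{D!}\ \phi_\Sigma(t-z)\,dt,$$

where $\bar G$ is $G$ smoothed in $u$. Smoothing changes a monomial only by terms of lower degree, so $\|G\|\lesssim\|\bar G\|\lesssim\|G\|$. Up to a factor $Z^C$, the quantity $\|g\|_k$ is the largest derivative of $\bar g$ of order at most $k$ at $(z,u)=(\beta,0)$.

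Each derivative of $\bar\Psi$ at $\beta$ is the integral over $t\ge0$ of $\phi_\Sigma(t-\beta)$ times a polynomial of norm $\lesssim1$. By (4) it is $\lesssim\omega_S$. This proves the first bound.

For the second, differentiate $D+1$ times in each $z_i$:

$$\prod_{i\in S}\partial_{z_i}^{D+1}\,\bar g=\bar G(\partial_z,u)\,\phi_\Sigma(z)=H(z,u)\,\phi_\Sigma(z).$$

Here $H$ is a polynomial of degree at most $n+D$. The map $\bar G\mapsto H$ sends $\zeta^\alpha$ to a Hermite polynomial, namely $(-\Sigma^{-1}z)^\alpha$ plus terms of lower degree. Thus $\|G\|\lesssim\|H\|$.

The norm of $H$ is $\lesssim$ its largest derivative of order at most $n+D$ at $(\beta,0)$. Apply the Leibniz rule to $H=(H\phi_\Sigma)\cdot\phi_\Sigma^{-1}$. The derivatives of the first factor are derivatives of $\bar g$ of order at most $n+D+L$. Those of the second are $\lesssim1/\omega_S$. Hence $\|G\|\lesssim\|g\|_{n+2L}/\omega_S$. ∎

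**Lemma 4.4** (Differentiating a term). *Let $g$ be an $S$-term of order $n$, and let $Q$ be a form.*

*(a) $Q(\partial)g$ is an $S$-term of order $n+\deg Q$, and $|Q(\partial)g|\lesssim\|Q\|\,|g|$.*

*(b) If $Q$ vanishes on $V_S$, then $Q(\partial)^{D+1}g=0$.*

*(c) If $\|Q\|\lesssim1$ and $|Q(v)|\gtrsim1$ for some unit $v\in V_S$, then $|g|\lesssim|Q(\partial)g|$.*

*Proof.* By the chain rule, $Q(\partial)$ acts on symbols as

$$Q\Big(\sum_{i\in S}\xi_iw_i\zeta_i+\nabla_u\Big)=M+N.$$

Here $M$ is multiplication by $Q(\sum_i\xi_iw_i\zeta_i)$, and $N$ lowers the degree in $u$. They commute, and $N^{D+1}=0$. This gives (a), and also (b), where $M=0$.

In (c), the polynomial $Q(\sum_i\xi_iw_i\zeta_i)$ has norm $\gtrsim1$. Apply Fact 1.2 to the coefficient of each monomial in $u$. This gives $\|G\|\lesssim\|M^{D+1}G\|$. The claim now follows from

$$M^{D+1}=\Big(\sum_{a=0}^DM^a(-N)^{D-a}\Big)(M+N).\qquad∎$$

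Let $Q_S=\prod_{i\in S}P_i^{D+1}$. By Lemma 4.4, $Q_S(\partial)$ annihilates every $T$-term with $T\not\supseteq S$, and preserves the weight of an $S$-term up to $Z^C$. This rules out cancellation among different terms.

**Lemma 4.5** (No cancellation). *Let $h=\sum_Sh_S$, where $h_S$ is an $S$-term of order $n$. Then $\max_S|h_S|\lesssim\|h\|_{n+(2\ell+2)L}$.*

*Proof.* For each $S$,

$$Q_S(\partial)h_S=Q_S(\partial)h-\sum_{T\supsetneq S}Q_S(\partial)h_T.$$

The left side has order $n+\ell L$. By Lemmas 4.3 and 4.4 and by (3),

$$|h_S|\lesssim\|Q_S(\partial)h_S\|_{n+\ell L+2L}\lesssim\|h\|_{n+(2\ell+2)L}+\sum_{T\supsetneq S}|h_T|.$$

Induct downward on $|S|$. There are $r+1$ levels, and each costs a factor $Z^C$. ∎

**Choosing the probe.** The span of the first $|S|+1$ Gaussian vectors defining $E$ almost surely meets $V_S^\perp$ in a line. Let $e_S$ be a unit vector on it. Let $G_S^{(j)}$ be the part of $G_S$ that is homogeneous of degree $j$ in $u$.

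**Claim 4.6.** *With probability at least $1-\delta$, for all $S$, all $i\notin S$ and all $j\le D$,*

$$|e_S^\top w_i|\gtrsim1\qquad\text{and}\qquad\|G_S^{(j)}(\cdot,e_S)\|\gtrsim\|G_S^{(j)}\|.$$

*Proof.* By rotation invariance, $e_S$ is distributed up to sign as a normalized standard Gaussian vector of $V_S^\perp$. Let $p$ be a fixed form of degree at most $D$ on this space. Fact 1.3, and Markov's inequality for the length of the vector, give $|p(e_S)|\gtrsim\|p\|$ except with any prescribed probability of the form $Z^{-C}$.

Apply this to $u\mapsto w_i^\top u$, whose norm is at least $\kappa/\ell$ by (2). Apply it also to the largest coefficient of a monomial $\zeta^\alpha$ in $G_S^{(j)}$. A union bound finishes the proof. ∎

We assume this event from now on. For nonempty $S$, the *ideal probe* for $(S,j)$ has $s=|S|$ and $e_0=e_S$, and its other vectors are the $e_{S\setminus\{i\}}$ for $i\in S$.

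Put $\mu(S,j)=\omega_S\|G_S^{(j)}\|$. Call $(T,k)$ a *successor* of $(S,j)$ if $T\supsetneq S$, or if $T=S$ and $k>j$.

**Lemma 4.7** (Isolating a term). *Suppose $\mu(T,k)\le\tau$ for every successor of $(S,j)$. At the ideal probe, each $Q$ has an associated $S$-term $h_Q^\star$ with the following properties.*

*(a) $\|h_Q-h_Q^\star\|_{K+1}\lesssim\|\mathcal BQ\|+\tau\|Q\|$.*

*(b) The map $e\mapsto[\partial_eh_Q^\star]$ vanishes on $V_S^\perp$. Its singular values on $V_S$ are $\gtrsim\|h_Q^\star\|_K$.*

*(c) For $Q=Q_S$ we have $\|h_Q^\star\|_K\gtrsim\mu(S,j)$, $\|h_Q-h_Q^\star\|_{K+1}\lesssim\tau$ and $\|\mathcal BQ\|\lesssim\tau$.*

*Proof.* All terms below have order at most $(\ell+4)L$. So Lemmas 4.3 and 4.5 apply with the window $K$.

Since $e_0\perp V_S$, the operator $\partial_{e_0}$ acts on the symbol of $f_S$ only through $u$. Hence $\partial_{e_0}^jf_S=g+g'$, where $g$ has symbol $j!\,G_S^{(j)}(\zeta,e_0)$, and $g'$ comes from the parts of degree above $j$. We have $|g'|\lesssim\tau$, and Claim 4.6 gives $|g|\gtrsim\mu(S,j)$. Define

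$$h_Q^\star=\partial_{e_1}^{D+1}\cdots\partial_{e_s}^{D+1}\,Q(\partial)\,g.$$

For (a), let $h_T$ be the contribution of $f_T$ to $h_Q$. There are three cases.

- If $T\subsetneq S$, choose $i\in S\setminus T$. Then $e_{S\setminus\{i\}}\perp V_T$, so $h_T=0$ by Lemma 4.4(b).
- If $T=S$, then $|h_S-h_Q^\star|\lesssim\tau\|Q\|$.
- If $T\not\subseteq S$, then $|e_0^\top w_i|\gtrsim1$ for some $i\in T$. Lemma 4.4(c), and Lemma 4.5 applied to $\partial_{e_0}h_Q$, give $|h_T|\lesssim|\partial_{e_0}h_T|\lesssim\|\mathcal BQ\|$.

Summing these bounds and using Lemma 4.3 proves (a).

For (b), the symbol of $h_Q^\star$ does not depend on $u$, so derivatives along $V_S^\perp$ vanish. For a unit vector $e\in V_S$, Lemmas 4.3 and 4.4(c) give

$$\|\partial_eh_Q^\star\|_K\gtrsim|\partial_eh_Q^\star|\gtrsim|h_Q^\star|\gtrsim\|h_Q^\star\|_K.$$

For (c), apply Lemma 4.4(c) to each factor $P_i(\partial)$ and $\partial_{e_{S\setminus\{i\}}}$, with $v=w_i$. This gives $\|h_Q^\star\|_K\gtrsim|h_Q^\star|\gtrsim\mu(S,j)$. Only the sets $T\supseteq S$ survive $Q_S(\partial)$, and $|f_T|\le(D+1)\tau$ for $T\supsetneq S$. This gives the second bound. The third follows from it by (3), since $\partial_{e_0}h_Q^\star=0$. ∎

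*Proof of Theorem 4.1.* The change from the $p_S$ to the $q_S$ is triangular, so it preserves the maximal sets. Let $j$ be the degree of $G_S$ in $u$, and apply Lemma 4.7 with $\tau=0$. By (c), Step 1 has a solution. By (a), every solution has $\|h_Q-h_Q^\star\|_{K+1}=0$, and hence $\|h_Q^\star\|_K>0$. By (b), Step 2 outputs $V_S$. ∎

## 5 Robustness Analysis

Fix $\theta,\eta\in(0,1)$. Call $S$ *heavy* if $|f_S|\ge(D+1)\theta$. Call a gate heavy if it belongs to a heavy set. Let $\tau_k=\theta\eta^k$.

**Theorem 5.1.** *Using $(Z/(\theta\eta))^C$ samples and time, Algorithm 2 outputs a list of subspaces of dimension at most $r$. With probability at least $1-2\delta$, the vector $w_i$ of every heavy gate is at distance $\lesssim\eta$ from a listed subspace.*

> **Algorithm 2** (all probes, estimated coefficients).
> 1. Estimate $\hat f_0,\dots,\hat f_{K^*}$ to Frobenius error $\tau_L$.
> 2. Draw $E$, and form a $\tau_L$-net of its unit sphere.
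> 3. For each probe with vectors in the net, and each $\tau\in\{\tau_1,\dots,\tau_L\}$, form the estimated maps $\tilde{\mathcal A},\tilde{\mathcal B}$. Find $Q$ maximizing
> $$\frac{\|\tilde{\mathcal A}Q\|^2}{\|\tilde{\mathcal B}Q\|^2+\tau^2\|Q\|^2}.$$
> 4. For each such $Q$, list the span of the top $s$ right singular vectors of the estimated map $\tilde{\mathcal C}_Q$.

Step 3 is a generalized eigenvalue problem of size at most $d^{\ell L}$. Wrong probes only lengthen the list, so we need to analyze just one good probe for each heavy set.

### 5.1 Estimating the Hermite Coefficients

The tensor $y\,He_k(x)$ has mean $\hat f_k$. Since $\|f\|_{L^4}\lesssim1$ and the noise has bounded conditional variance, $\mathbb E\|y\,He_k(x)\|_F^2\lesssim1$. By Chebyshev's inequality, averages of $Z^C/\tau_L^2$ samples achieve the accuracy of Step 1 with probability at least $1-\delta$.

We also have $\|\hat f_k\|_F\lesssim1$. So for each ideal probe, the net contains a probe whose estimated maps are close to the exact ideal ones:

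$$\|\tilde{\mathcal A}-\mathcal A\|,\ \|\tilde{\mathcal B}-\mathcal B\|\lesssim\tau_L,\qquad\|\tilde{\mathcal C}_Q-\mathcal C_Q\|\lesssim\tau_L\|Q\|.\tag{5}$$

### 5.2 Recovering the Subspaces under Errors

*Proof of Theorem 5.1.* We may assume $\eta\le Z^{-C}$ for a large $C$, since otherwise the distance bound is trivial.

Let $S_0$ be a nonempty heavy set. Then $\mu(S_0,j_0)\ge\tau_0$ for some $j_0$. Start at this pair. After $k$ moves, if the current pair has a successor with $\mu>\tau_{k+1}$, move to that successor. Each move increases $(D+1)|S|+j$, which takes only $L$ values. We therefore stop at a pair $(S,j)$ with $S\supseteq S_0$, such that for some $\tau\in\{\tau_1,\dots,\tau_L\}$,

$$\mu(S,j)\ge\tau/\eta,\qquad\mu(T,k)\le\tau\ \text{ for all successors }(T,k).$$

Consider this $\tau$, and the net probe that satisfies (5) for $(S,j)$. By Lemma 4.7(c),

$$\|\tilde{\mathcal A}Q_S\|\gtrsim\tau/\eta,\qquad\|\tilde{\mathcal B}Q_S\|+\tau\|Q_S\|\lesssim\tau.$$

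So the maximizer $Q$, scaled to have $\|\tilde{\mathcal A}Q\|=1$, satisfies $\|\tilde{\mathcal B}Q\|+\tau\|Q\|\lesssim\eta$. By (5), also $\|\mathcal BQ\|\lesssim\eta$. Lemma 4.7(a) now gives $\|h_Q-h_Q^\star\|_{K+1}\lesssim\eta$. Together with (5), this gives $\|h_Q^\star\|_K\ge1/2$.

It follows that $\tilde{\mathcal C}_Q$ is within $Z^C\eta$ of the map $e\mapsto[\partial_eh_Q^\star]$. By Lemma 4.7(b), that map has row space $V_S$ and nonzero singular values $\gtrsim1$. Wedin's perturbation bound shows that the listed subspace is at angle $\lesssim\eta$ from $V_S$, which contains $V_{S_0}$.

The net has at most $(3/\tau_L)^{r+1}$ points, which gives the running time. ∎

### 5.3 Learning Guarantees via Linear Regression

**Lemma 5.2.** *Let $\mathcal G$ be a list of gates, and let $\eta'<\kappa/(2\ell)$. Suppose that for every heavy gate $i$, the list has a gate whose parameters are within $\eta'$ of $(w_i,b_i,\rho_i)$ or of $(-w_i,-b_i,\rho_i)$. Using $(Z(1+|\mathcal G|)/\epsilon)^C$ fresh samples and time, we can find an $(r,D)$-gated network $\tilde f$ on the gates of $\mathcal G$ such that, with probability at least $1-\delta$,*

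$$\|\tilde f-f\|_{L^2}\le\epsilon/2+Z^C\big(\theta^{1/4}+\eta'^{1/6}\big).$$

*Proof.* We have $\gamma_i(x)=\Pr[Y>0\mid x]$, where $Y=w_i^\top x+b_i+\rho_it'$ and $t'\sim\mathcal N(0,1)$. Define $Y'$ with the same $t'$ for a gate $\gamma'$ at parameter distance at most $\eta'$. The density of $Y$ is at most $1/2$, so

$$\mathbb E|\gamma_i-\gamma'|\le\Pr[|Y|\le t]+\Pr[|Y-Y'|\ge t]\le t+\eta'^2/t^2.$$

Taking $t=\eta'^{2/3}$ gives $\|\gamma_i-\gamma'\|_{L^4}=O(\eta'^{1/6})$. Negating $(w,b)$ replaces a gate by its complement. By (2), distinct heavy gates have distinct approximations.

Let $\varphi(x)$ list all products of a monomial of degree at most $D$ with at most $r$ distinct gates of $\mathcal G$. In $f=\sum_Sq_S\chi_S$, drop the sets that are not heavy, and replace the remaining gates by their approximations. The result is $c^\top\varphi$ for a vector with $\|c\|\le Z^C$. By Lemma 4.2, its error is $\lesssim\theta^{1/4}+\eta'^{1/6}$.

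The squared error of any $c^\top\varphi$ equals $c^\top\mathbb E[\varphi\varphi^\top]c-2c^\top\mathbb E[y\varphi]$ plus a constant. Each entry of $\varphi\varphi^\top$ and of $y\varphi$ has variance $\lesssim1$. By Chebyshev's inequality, the stated number of samples estimates this quadratic to within $\epsilon^2/16$, uniformly over the ball $\|c\|\le Z^C$. Minimizing the empirical quadratic over the ball, to within $\epsilon^2/8$, is a convex problem and gives the claim. ∎

### 5.4 Wrapping up the proofs

*Proof of Theorem 3.1.* Take $\theta=(\epsilon/Z^C)^4$ and $\eta=(\epsilon/Z^C)^6$ for a large $C$, and run Algorithm 2. Let $\mathcal G$ contain every gate whose direction lies in an $\eta$-net of the unit sphere of a listed subspace, and whose bias and softness lie on $\eta$-grids of $[-B,B]$ and $[0,B]$. Then $|\mathcal G|\le(Z/\epsilon)^C$. By Theorem 5.1, Lemma 5.2 applies with $\eta'\lesssim\eta$ and gives error at most $\epsilon$. Finally, rescale $\delta$ by a constant. ∎

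For Theorem 3.2 we must remove the false candidates. The next lemma is proved in Appendix A. Distances between hard gates are taken up to sign.

**Lemma 5.3.** *Suppose all gates are hard, and let $\epsilon_1\le\kappa/(10\ell)$. Using $(Z/(\theta\epsilon_1))^C$ samples and time, we can find a list of hard gates with the following property, except with probability $O(\delta)$. Its members are within $\epsilon_1$ of distinct true gates, and these include every heavy gate.*

*Proof of Theorem 3.2.* Apply Lemma 5.3 with $\theta=(\epsilon/Z^C)^4$ and $\epsilon_1=(\epsilon/Z^C)^6$, followed by Lemma 5.2. For the last assertion, the sum of the $f_S$ over heavy $S$ uses only heavy gates. By Lemma 4.2 it is within $\epsilon$ of $f$. ∎

## 6 Smoothed Analysis

We use the perturbation model of [BCPV19, ATV21]. An adversary chooses vectors $w_i^0$ of norm at most one. The weights are $w_i'=w_i^0+\lambda g_i/\sqrt d$, for independent standard Gaussian vectors $g_i$. The other parameters are $B$-bounded and may be chosen after the perturbation.

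*Proof of Corollary 3.3.* Fix $i$ and condition on the other weights. Vanishing on a subspace of dimension at most $r$ imposes at most $\binom{\ell+r-1}{\ell}$ linear conditions on a form of degree $\ell$. There are fewer than $m^r$ maximal nonempty sets $T$ that avoid $i$. So some form $P$ of degree $\ell$ and norm one vanishes on all their spans.

The polynomial $g_i\mapsto P(w_i')$ has top-degree part $(\lambda/\sqrt d)^\ell P$. Its $L^2$ norm is therefore at least $(\lambda/\sqrt d)^\ell$. By Fact 1.3 and Markov's inequality, except with probability $\delta/m$,

$$|P(w_i')|\ge\Big(\frac{c\,\delta\lambda}{\ell m\sqrt d}\Big)^\ell\qquad\text{and}\qquad\|w_i'\|\le1+\sqrt{2m/\delta},$$

where $c>0$ is an absolute constant.

Put $w_i=w_i'/\|w_i'\|$ and $P_i=P/P(w_i)$. A union bound gives Definition 1.1 with inverse polynomial $\kappa$. Also $\|w_i'\|^\ell\ge|P(w_i')|$, so normalization increases $|b_i|$ and $\rho_i$ by at most a polynomial factor. Theorems 3.1 and 3.2 now apply. ∎

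## 7 Conclusion

A non-degenerate hidden layer remains learnable in polynomial time when the linear output layer is replaced by any polynomial of constant degree. The exponent in our bounds is large, and we have not tried to optimize it. For soft gates we prove only a prediction guarantee, and for logistic gates the parameters must be bounded. Softmax and top-$k$ routers over many experts couple all the gates at once and are not covered. Extending the method to them is the main problem we leave open.

## Appendix A. Removing the False Candidates

All gates here are hard. Let $H_i$ be the hyperplane of gate $i$, with its conditional Gaussian measure. For almost every $x\in H_i$, the function $a\mapsto f(x+aw_i)$ is a polynomial just to the right of $0$, and also just to the left. Write the right polynomial minus the left one as $J_x(a)=\sum_{k\le D}J_k(x)a^k/k!$.

**Claim A.1.** *Let $\nu=\theta^4/Z^C$ for a large $C$. If gate $i$ is heavy, then $\phi(b_i)\ge\nu$, and $\max_k|J_k(x)|\ge\nu$ with probability at least $\nu$ over $x\in H_i$.*

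*Proof.* Let $\chi_S^{-i}$ be $\chi_S$ without its $i$th factor, and let $\delta_0$ be the Dirac distribution. Then

$$J_k\cdot\delta_0(w_i^\top x+b_i)=\sum_{S\ni i}\xi_{S,i}\,(\partial_{w_i}^kq_S)\,\chi_S^{-i}\ \delta_0(w_i^\top x+b_i).$$

For hard gates, $t^a\mathbf 1\{t>0\}=a!\,\psi^{(D-a)}$ and $\delta_0=\psi^{(D+1)}$. So each summand is an $S$-term of order $L$. Up to factorials and signs, its symbol has the coefficients of $\partial_{w_i}^kq_S$ restricted to $H_i$. Lemma 4.5 and the Cauchy–Schwarz inequality on $H_i$ give

$$\omega_S\,\big\|(\partial_{w_i}^kq_S)|_{H_i}\big\|\lesssim\phi(b_i)\,\|J_k\|_{L^2(H_i)}.$$

These restrictions, for $k\le D$, determine $q_S$ by Taylor's formula. Taking a heavy $S\ni i$, we get $\theta\lesssim\phi(b_i)\|J_k\|_{L^2(H_i)}$ for some $k$.

Since $\|J_k\|_{L^4(H_i)}\lesssim1$, both factors on the right are $\gtrsim\theta$. The Paley–Zygmund inequality then gives $|J_k|\gtrsim\theta$ with probability $\gtrsim\theta^4$. ∎

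*Proof of Lemma 5.3.* Choose, in this order and each with a large enough $C$,

$$t=\nu\epsilon_1/Z^C,\qquad\alpha=\nu t^D/Z^C,\qquad\eta_1=\alpha t\nu^{D+1}/Z^C.$$

As in Section 5.4, construct a list of candidates $(v,c)$ that has a member within $\eta_1$ of $(w_i,b_i)$ for every heavy $i$. Discard those with $\phi(c)<\nu/2$. By Claim A.1, the members near heavy gates remain. Also use Theorem 3.1 to find $\tilde f$ with $\|\tilde f-f\|_{L^2}\le\eta_1$.

To test a candidate, draw $x\sim\mathcal N(0,I_d)$, and draw $a$ uniformly from $[t/3,2t/3]$. Put $x^0=x-(v^\top x+c)v$, and for a function $g$ let

$$\Delta g=\sum_{k=0}^{D+1}(-1)^k\binom{D+1}{k}\,g\big(x^0+(a-kt)v\big).$$

This vanishes if $g$ is a polynomial of degree at most $D$ along the segment. Accept the candidate if the estimated probability of $|\Delta\tilde f|>\alpha$ is at least $\nu/5$. We estimate these probabilities to within $\nu/10$ by simulation, which needs no further examples.

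*Replacing $\tilde f$ by $f$.* Each evaluation point has density at most $12/(t\nu)$ relative to the Gaussian. Hence $\mathbb E(\Delta\tilde f-\Delta f)^2\lesssim\eta_1^2/(t\nu)$. So $|\Delta\tilde f-\Delta f|\le\alpha$, except with probability $\nu/100$.

*Distant gates.* Suppose gate $k$ is at distance at least $\epsilon_1$ from the candidate. Orient it so that $\varrho=w_k^\top v\ge0$. The variable $w_k^\top x^0+b_k$ is Gaussian, with mean $b_k-c\varrho$ and variance $1-\varrho^2$. Its $L^2$ norm is $\gtrsim\epsilon_1$, because

$$\|w_k-v\|^2\le2(1-\varrho^2),\qquad|b_k-c|\le|b_k-c\varrho|+|c|(1-\varrho^2).$$

By Fact 1.3 and a union bound, except with probability $\nu/100$, no such hyperplane comes within $(D+2)t$ of $x^0$.

If all gates are this distant, then $\Delta f=0$ outside that event. So $\Pr[|\Delta\tilde f|>\alpha]\le\nu/50$, and the candidate is rejected.

*Heavy gates.* First take $(v,c)=(w_i,b_i)$ with $i$ heavy. All other gates are distant, by (2). Outside the event above, the segment crosses only $H_i$, and only its first evaluation point lies on the positive side. Thus $\Delta f=J_{x^0}(a)$, and every evaluation point is at distance at least $t/3$ from every hyperplane.

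By Claim A.1, with probability at least $\nu$ the polynomial $J_{x^0}$ has root mean square $\gtrsim\nu t^D$ on $[t/3,2t/3]$. Given this, Fact 1.3 shows that $|J_{x^0}(a)|>3\alpha$ with probability at least $1/2$. Also $\|x\|^2\le100d/\nu$, except with probability $\nu/100$.

Now move $(v,c)$ by at most $\eta_1$, keeping $x$ and $a$. The evaluation points move by $\lesssim\eta_1/\nu$, so they cross no hyperplane. Near each of them, $f$ is a polynomial with gradient $\lesssim\nu^{-D}$. So $\Delta f$ changes by at most $\alpha$. Therefore $\Pr[|\Delta\tilde f|>\alpha]\ge\nu/2-3\nu/100$, and the candidate is accepted.

Finally, keep a maximal set of accepted candidates at pairwise distance more than $3\epsilon_1$. True gates are at least $10\epsilon_1$ apart. So exactly one candidate is kept for each true gate that has an accepted candidate nearby. ∎

## Appendix B. Logistic Gates

*Proof of Theorem 3.4.* Constants may now depend arbitrarily on $r,D,\ell,\Lambda$. Let $F(t)=1/(1+e^{-t})$. Take all $\xi_{S,i}=1$, $\omega_S=1$, $\chi_S=\prod_{i\in S}\gamma_i$ and $q_S=p_S$. Define an $S$-term to be

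$$g=\sum_{a\in\{0,\dots,D\}^S}G_a(\partial_z,u)\Big[\prod_{i\in S}z_i^{a_i}F(z_i/\rho_i)\Big].$$

Its symbol is the vector $G=(G_a)_a$, with the same degree bounds as before, and $|g|=\|G\|$. Lemma 4.2 is immediate, and Lemma 4.4 holds for each component separately.

We need a replacement for Lemma 4.3. The function $F(t/\rho)$ is meromorphic, with infinitely many simple poles. Suppose $\sum_k\partial^k\big(R_k(t)F(t/\rho)\big)=0$ for polynomials $R_k$, not all zero. Comparing poles of highest order shows that the last nonzero $R_k$ vanishes at every pole, which is impossible. Hence the functions $\partial^k(t^aF(t/\rho))$ are linearly independent. So are their products in the separate variables $z_i$.

Fix an order $n$. These products then span a space of constant dimension, whose members grow at most polynomially. Gaussian smoothing is injective on this space, and produces analytic functions. So for each value of $(b_S,\rho_S,W_S^\top W_S)$, the derivatives at $z=b_S$ up to some finite order determine the coefficients.

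The matrix of these derivatives is continuous in the parameters, and injectivity is an open condition. The parameters range over a compact set. Hence one order $K_0(n)$ works for all of them, with singular values bounded above and below by positive constants. Apply this to the coefficient of each monomial of $u$ in $\bar g$. This gives $|g|\lesssim\|g\|_{K_0(n)+D}$. Compactness also gives $\|g\|_k\lesssim|g|$ for each constant $k$.

Lemmas 4.5 and 4.7 and Theorem 5.1 use the gates only through Lemmas 4.2–4.4. They therefore hold with larger constants $K$ and $K^*$. In Lemma 5.2, take $t'$ to be a logistic variable, which changes only a constant. The proof of Theorem 3.1 then applies. ∎
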